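# Individual Welfare Analysis with Endogenous Prices: Income Effects, Independence, and a Single Instrument

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study individual-level welfare analysis when the prices of all $K$ goods are endogenous. Utility is an unknown smooth function with a negative definite Hessian, common to all markets, plus a linear taste shock for each good. Tastes are independent of income within a market, and their distribution may change freely across markets. We show that cross sections from markets with overlapping smooth consumption densities and sufficiently varied prices identify the utility function on the overlap, up to scale and affine terms, with no price instrument. This requires a condition on third derivatives. The condition holds for every utility function that is additive across two groups of goods and not quadratic on the overlap, and it holds generically when $K\geq 2$. With interior solutions and full support of tastes and income, exactly one scalar then remains unknown. One binary instrument that is independent of tastes and moves the mean of one price identifies every consumer's compensating variation from a price increase, for any $K$. Over a compact class of infinitely differentiable utility functions, inverting tests of independence gives welfare bounds with finite-sample coverage and length $O_p(n^{-1/2+\varepsilon})$ for every $\varepsilon>0$.

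## 1 Introduction

A price increase harms different consumers by different amounts. Feng and Lee (2024) show how to bound the loss of one consumer, given what she bought before the increase, at a chosen confidence level. Their model has a taste shock for each good, a parametric utility function, and instruments that are independent of tastes. They allow one instrument to serve for all goods. Their utility function is quasilinear, and they name the absence of income effects as a major limitation.

This paper asks whether one instrument can still suffice when the utility function is unknown and all $K$ prices are endogenous. The usual order condition suggests that it cannot, because demand depends on $K$ prices and the instrument moves them in one direction. We show that it can, and that income effects are the reason.

We use the random utility model of Brown and Matzkin (1998), in which a common function $U$ is perturbed by linear taste shocks. We assume that $U$ is smooth with a negative definite Hessian, and that tastes are independent of income within each market. We have three main results.

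The first uses no price instrument. Suppose that consumption has a smooth positive density on a common region in finitely many markets, and that their prices do not lie on an algebraic hypersurface of a stated degree. Under a regularity condition, $U$ is identified on that region up to scale and affine terms (Theorem 3.1). The condition restricts only the true $U$. For instance, it holds for $U(x_0,y)=u_0(x_0)+U_1(y)$, whatever $U_1$ is, as soon as the utility $u_0$ of the numéraire is not quadratic on the region. No rank or completeness condition is placed on tastes, and their dependence on prices is unrestricted.

The second result concerns welfare. Under interior solutions and full support of tastes and income, the preferences consistent with the data form a one-parameter family. The welfare loss from a price increase is strictly monotone in the parameter, so some further information is necessary. A single binary instrument is sufficient (Theorem 3.2).

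The third result concerns inference. Over a compact class of infinitely differentiable functions, the identifying equations determine the normalized Hessian of $U$ in a Lipschitz manner (Theorem 4.1). As a consequence, test inversion yields welfare bounds that are valid in finite samples and shrink at nearly the parametric rate (Theorem 4.2).

The idea is as follows. When her income rises, a consumer at bundle $x$ facing prices $p$ moves in the direction $(-\nabla^2U(x))^{-1}p$. Her taste shock does not enter this expression, so individual Engel curves at several prices would reveal the Hessian up to scale. Cross sections do not show individual Engel curves, however. With two or more goods besides the numéraire, consumers can be reshuffled without changing any observed distribution. We show that such reshuffling cannot come from a second utility function. If it did, repeated differentiation would produce rational functions of $p$ whose poles have unbounded order, although all of them lie in a module in which the order is bounded.

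The paper is related to two literatures. The first is on identification with multidimensional heterogeneity. Benkard and Berry (2006) show that independence and invertibility alone do not identify a nonseparable system. Matzkin (2007, 2008) and Berry and Haile (2018) obtain identification from exogenous regressors under additional structure and conditions on supports or on the density of the unobservables. We share their starting point, a differentiated change-of-variables formula. Blundell, Kristensen and Matzkin (2017) identify individual counterfactuals using covariates that shift tastes. Chernozhukov, Galichon, Henry and Pass (2021) fix the distribution of tastes. Hausman and Newey (2016) leave heterogeneity unrestricted and bound average welfare.

The second literature asks how many instruments demand estimation needs. In the baseline model of Berry and Haile (2024), micro data reduce the requirement to instruments for the prices, given as many consumer covariates as goods. Borusyak, Chen, Hull and Lei (2025) dispense with exogenous product characteristics and retain price instruments. These models and ours are not nested. We use one consumer covariate and one binary instrument, and we rely on utility maximization with linear shocks. Torgovitsky (2015) and D'Haultfœuille and Février (2015) also use discrete instruments, but they restrict the first stage.

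The closest economic idea is much older. Frisch (1959) computed all price elasticities from income elasticities, budget shares and one scalar, the flexibility of the marginal utility of money. He assumed additive preferences, whose implications Deaton (1974) criticized. We obtain a version of Frisch's conclusion without additivity across goods, and with heterogeneous consumers who are each observed once.

Section 2 presents the model. Section 3 gives the identification results, and Section 4 constructs the confidence bounds. Section 5 concludes. All proofs are in the Appendix.

## 2 Individual-Level Welfare with Income Effects

There are $K\geq1$ goods and a numéraire. Let $d=K+1$. A bundle is $x=(x_0,y)$ with $y\in\mathbb R^K$, and a price vector is $p=(1,q)$ with $q\in\mathbb R^K_{++}$. The consumption set $\mathcal X\subset\mathbb R^d$ is convex with nonempty interior. A consumer with tastes $W\in\mathbb R^K$ and income $I$ chooses a solution $X$ of

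$$
\max_{x\in\mathcal X}\ U(x)+W'y\qquad\text{s.t.}\qquad p'x=I. \tag{2.1}
$$

Throughout, smooth means $C^\infty$. A function $V$ is *admissible* if it is concave on $\mathcal X$ and, on the interior of $\mathcal X$, is smooth with a negative definite Hessian and $V_0:=\partial V/\partial x_0>0$. The true function $U$ is admissible, and $V$ denotes a candidate.

Under $V$, an interior bundle $x$ is optimal at prices $(1,q)$ and income $p'x$ exactly when the consumer's taste vector equals

$$
z_V(x,q):=qV_0(x)-\nabla_yV(x). \tag{2.2}
$$

Define

$$
\Gamma_V(x)=\big(-\nabla^2V(x)\big)^{-1},\qquad s_V(x,p)=p'\Gamma_V(x)p,\qquad v_V(x,p)=\frac{\Gamma_V(x)p}{s_V(x,p)}.
$$

We drop the subscript when $V=U$. The vector $v$ is the derivative of the consumer's demand with respect to income. Her Slutsky matrix is $-U_0\,(\Gamma-\Gamma pp'\Gamma/s)$.

Consider a consumer who buys an interior bundle $x^0=(x_0^0,y^0)$ at prices $p^0=(1,q^0)$. Prices rise to $p^1=(1,q^1)$, where $q^1\geq q^0$ and $q^1\neq q^0$. Her welfare loss is the compensating variation

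$$
\mathrm{WL}(V)=\inf\big\{p^{1\prime}x:\ x\in\mathcal X,\ V(x)-V(x^0)+z_V(x^0,q^0)'(y-y^0)\geq0\big\}-p^{0\prime}x^0. \tag{2.3}
$$

Let $\mathcal B(x)=U(x^0)+\nabla U(x^0)'(x-x^0)-U(x)$, which is positive for $x\neq x^0$. Substituting (2.2) into (2.3) gives $\mathrm{WL}(U)=\mathcal C(U_0(x^0))$, where

$$
\mathcal C(\lambda):=\inf\big\{p^{1\prime}x:\ x\in\mathcal X,\ \mathcal B(x)\leq\lambda\,p^{0\prime}(x-x^0)\big\}-p^{0\prime}x^0. \tag{2.4}
$$

The loss therefore depends on $\mathcal B$, which affine terms in $U$ do not affect, and on the single number $U_0(x^0)$. Income variation will identify the first, up to scale, and the instrument will identify the second on the same scale.

**Remark 2.1.** Quasilinear utility is not admissible, and the exclusion matters. Suppose $U=x_0+U_1(y)$ and solutions are interior. At given prices, $y$ is a function of $W$ alone. If $W$ is independent of $I$, so is $q-\nabla\tilde U_1(y)$ for every other smooth strictly concave $\tilde U_1$. Income variation then reveals nothing about $U_1$.

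## 3 Identification with Endogenous Prices

### 3.1 An Implication of Independence

There are markets $m=1,\dots,M$. In market $m$ we observe the price vector $p_m=(1,q_m)$ and the distribution of $X$, and hence that of $I=p_m'X$. The distribution $\nu_m$ of $W$ is unknown.

**Assumption 1.** In each market, $W$ is independent of $I$.

No relation among $\nu_1,\dots,\nu_M$ is imposed, so prices may respond to local tastes in any way. We say that an admissible $V$ *rationalizes the data* if, in every market, some taste vector independent of income generates the observed distribution of $X$ under $V$.

**Assumption 2.** There is a nonempty connected open set $\mathcal O\subset\mathcal X$ such that, in each market $m$, $X$ has a smooth positive density on $\mathcal O$, and $I$ has a smooth positive density $g_m$ on $\{p_m'x:x\in\mathcal O\}$.

The set $\mathcal O$ may be small, and other consumers may be at corners. Write the density of $X$ on $\mathcal O$ as $\sigma_m(x)g_m(p_m'x)$. The function $\sigma_m$ is observed. For an admissible $V$, define on $\mathcal O$

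$$
R_m(V):=\frac{\operatorname{div}\big(\sigma_m\,v_V(\cdot,p_m)\big)}{\sigma_m}. \tag{3.1}
$$

**Lemma 3.1.** *Under Assumption 2, if $V$ rationalizes the data, then $R_m(V)=0$ on $\mathcal O$ for every $m$.*

This is a continuity equation: the Engel curves implied by $V$ must carry the distribution of consumption at one income to the distribution at the next. It is a single equation for a field with $K$ free components.

### 3.2 Identification without Price Instruments

**Assumption 3.** No nonzero polynomial on $\mathbb R^K$ of degree at most $(K+2)(K+11)/2$ vanishes at all of $q_1,\dots,q_M$.

This holds for almost every configuration of prices once $M$ reaches the dimension of that space of polynomials. If there is a continuum of markets whose prices fill a set of positive Lebesgue measure, however small, then finitely many of them satisfy it.

Call $U$ *regular at $x$* if there is no symmetric positive definite matrix $N$ and no linear function $\ell$ such that

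$$
\nabla^3U(x)[\Gamma p,\Gamma p,Np]=\ell(p)\,p'\Gamma p\qquad\text{for all }p\in\mathbb R^d, \tag{3.2}
$$

where $\Gamma=\Gamma(x)$. The left side equals $(Np)'\nabla_xs(x,p)$. Regularity thus says that $s$ does not divide this derivative as a polynomial in $p$.

**Assumption 4.** $U$ is regular at every point of some open ball $\Omega\subset\mathcal O$.

**Proposition 3.1.**

*(i) Suppose that the $d$ goods can be split into two nonempty groups such that $U$ is the sum of a function of each group. Then $U$ is regular wherever $\nabla^3U\neq0$. Hence Assumption 4 holds unless $U$ is quadratic on $\mathcal O$.*

*(ii) Let $K\geq2$. There is a closed Lebesgue-null set of pairs of second and third derivatives such that Assumption 4 holds whenever $(\nabla^2U(x),\nabla^3U(x))$ lies outside this set for some $x\in\mathcal O$.*

Part (i) covers the specification of Feng and Lee (2024) once $x_0$ is replaced by $\log x_0$. It also covers arbitrary substitution and complementarity among the other goods. The researcher need not know that $U$ is separable, because candidates are not required to be separable or regular.

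We can now state the main result.

**Theorem 3.1.** *Let Assumptions 1–4 hold. Let $V$ be admissible with $R_m(V)=0$ on $\mathcal O$ for all $m$, as is the case when $V$ rationalizes the data. Then there are $c>0$, $e,b_0\in\mathbb R$ and $b\in\mathbb R^K$ such that*

$$
V(x)=c\,\big(U(x)+ex_0\big)+b'y+b_0\qquad\text{on }\mathcal O. \tag{3.3}
$$

Thus, with no price instrument, the income effects of each consumer in $\mathcal O$ are identified, and her Slutsky matrix is identified up to a positive factor. This determines her compensated diversion ratios, and which goods are substitutes or complements for her.

Theorem 3.1 covers every collection of taste distributions consistent with Assumption 2. If a null set of them is excluded, regularity is unnecessary and far fewer markets suffice. Under Assumptions 1 and 2, $\nu_m$ has a smooth positive density $f_m$ on $z(\mathcal O,q_m)$.

**Proposition 3.2.** *Fix an admissible $U$, an interior bundle $x^*$, and $M\geq\binom{K+4}{3}$ price vectors. Suppose that any $d$ of the $p_m$ are linearly independent, and that no nonzero polynomial of degree at most three vanishes at all the $q_m$. Then there is a Lebesgue-null set $\mathcal N\subset\mathbb R^{KM}$ with the following property. If Assumptions 1 and 2 hold, $x^*\in\mathcal O$, and $\big(\nabla\log f_m(z(x^*,q_m))\big)_{m\le M}\notin\mathcal N$, then the conclusion of Theorem 3.1 holds.*

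### 3.3 Identifying the Welfare Loss with One Instrument

The constants $c$, $b$ and $b_0$ in (3.3) are normalizations. The constant $e$ is not, because it changes how consumers respond to prices. To describe its role exactly, we restrict attention to interior solutions.

**Assumption 5.** $\mathcal X=\mathcal O=\mathbb R^d_{++}$. The true function and all candidates belong to the class $\mathcal U$ of admissible functions for which (2.1) has a solution for every $W\in\mathbb R^K$, $q\in\mathbb R^K_{++}$ and $I>0$.

An example is $\sum_{k=0}^K\theta_k\log x_k$ with all $\theta_k>0$. Under Assumptions 1 and 5, Assumption 2 says that tastes and income have smooth positive densities on $\mathbb R^K$ and $(0,\infty)$.

**Assumption 6.** There are known probability vectors $\pi^0,\pi^1$ over markets such that $\sum_m\pi^0_m\nu_m=\sum_m\pi^1_m\nu_m$ and $\sum_m\pi^0_mq_m\neq\sum_m\pi^1_mq_m$.

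To interpret this, let $Z$ be a binary market-level instrument and let $\pi^z$ be the distribution of markets given $Z=z$. The assumption says that $Z$ is independent of tastes and changes the mean of at least one price. A randomized change in one price in one population is an example.

**Theorem 3.2.** *Let Assumptions 1–5 hold, and let $E=\{e:U_0+e>0\text{ on }\mathcal X\}$, which contains $[0,\infty)$.*

*(i) A function $V\in\mathcal U$ rationalizes the data if and only if it has the form (3.3) with $e\in E$. The sharp identified set for the welfare loss is $\{\mathcal C(U_0(x^0)+e):e\in E\}$, and $\mathcal C(U_0(x^0)+e)$ is strictly decreasing in $e\in E$.*

*(ii) If Assumption 6 also holds and is imposed on candidates, then $e=0$. The welfare loss is point identified for every $x^0$, every $q^0$ and every price increase.*

The prices $q^0$ and $q^1$ need not be observed, and the increase may concern goods whose prices the instrument does not move.

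**Remark 3.1.** In the original setting of Brown and Matzkin (1998), tastes are also independent of prices. Assumption 6 then holds for any two markets with different prices.

## 4 Confidence Bounds for the Individual Welfare Loss

### 4.1 Stability

Let $\Theta$ be a set of admissible functions that contains $U$. We assume that $\Theta$ is compact for locally uniform convergence of derivatives of all orders on the interior of $\mathcal X$. It may be infinite dimensional. For example, take all functions $\sum_k\theta_k\log x_k+h(x)$ on $\mathbb R^d_{++}$, where $\theta$ ranges over a compact subset of $\mathbb R^d_{++}$ and $h$ is smooth, concave and nondecreasing in $x_0$, with $h(1,\dots,1)=0$ and a fixed uniform bound on its derivatives of each order. Write $\|\cdot\|_{\mathcal A}$ for the supremum norm on $\mathcal A$.

**Theorem 4.1.** *Let Assumptions 1–4 hold. Let $\mathcal A\subset\mathcal O$ be a compact convex set that contains $x^0$ and a ball on which $U$ is regular. Put $c_V=\operatorname{tr}\nabla^2U(x^0)/\operatorname{tr}\nabla^2V(x^0)$. There is a constant $C$ such that*

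$$
\big\|c_V\nabla^2V-\nabla^2U\big\|_{\mathcal A}\leq C\max_m\|R_m(V)\|_{\mathcal A}\qquad\text{for all }V\in\Theta.
$$

### 4.2 Inverting Tests of Independence

Suppose that we have $n$ i.i.d. bundles from each market. Following Feng and Lee (2024), we keep the utility functions whose implied tastes pass tests of independence, and then optimize the welfare loss over them. We use distribution function statistics of the type studied by Blum, Kiefer and Rosenblatt (1961).

Let $\hat F^V_m(w,i)$ be the empirical distribution function of $(z_V(X,q_m),I)$ in market $m$, with marginals $\hat F_m^V(w)$ and $\hat G_m(i)$. Put $\omega_m=\pi^1_m-\pi^0_m$ and

$$
S_m(V)=\sup_{w,i}\big|\hat F^V_m(w,i)-\hat F_m^V(w)\hat G_m(i)\big|,\qquad S_0(V)=\sup_w\Big|\sum_m\omega_m\hat F^V_m(w)\Big|.
$$

For $\alpha\in(0,1)$, let $t_n=\{32\log(8M(n+1)^d/\alpha)/n\}^{1/2}$ and define

$$
CS(1-\alpha)=\Big\{V\in\Theta:\ \max_{0\leq m\leq M}S_m(V)\leq3t_n\Big\}.
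$$

Let $\underline{\mathrm{WL}}$ and $\overline{\mathrm{WL}}$ be the infimum and supremum of $\mathrm{WL}(V)$ over this set.

**Theorem 4.2.** *Let $U\in\Theta\subset\mathcal U$, with $\Theta$ compact as above.*

*(i) Under Assumptions 1, 5 and 6, for every $n$, the probability that $\underline{\mathrm{WL}}\leq\mathrm{WL}(U)\leq\overline{\mathrm{WL}}$ simultaneously for all $(x^0,q^0,q^1)$ is at least $1-\alpha$.*

*(ii) Under Assumptions 1–6, for each $(x^0,q^0,q^1)$ and each $\varepsilon>0$, with probability tending to one,*

$$
|\mathrm{WL}(V)-\mathrm{WL}(U)|\leq n^{-1/2+\varepsilon}\qquad\text{for all }V\in CS(1-\alpha).
$$

Part (i) does not use identification. It holds even if prices vary too little, $U$ is not regular, or the instrument does not move prices. The rate in part (ii) is for a fixed data generating process. The critical value is conservative, and we have not tried to optimize it.

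## 5 Conclusion

In a random utility model with linear taste shocks and exogenous income, income effects can replace all but one of the price instruments. Under our conditions, cross sections determine preferences up to one scalar, and one binary instrument determines that scalar. Individual welfare losses can then be bounded with confidence at nearly the parametric rate.

Three questions remain open. We do not know whether Assumption 4 can be dropped for all taste distributions under Assumption 5. The number of markets in Assumption 3 grows quickly with $K$ and is unlikely to be minimal. Finally, we have not addressed the computation of the bounds over an infinite-dimensional class.

## Appendix: Proofs

### A.1 Proof of Lemma 3.1

Fix an admissible $V$ and $p=(1,q)$. On the interior of $\mathcal X$ define $\Psi(x)=(z_V(x,q),p'x)$. By concavity, an interior $x$ is optimal for $(w,i)$ if and only if $\Psi(x)=(w,i)$. It is then the only optimum, because $V$ is strictly concave near $x$. Hence $\Psi$ is injective.

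A direction $\dot x$ leaves $z_V$ unchanged to first order if and only if $\nabla^2V\dot x$ is a multiple of $p$, that is, if and only if $\dot x$ is a multiple of $\Gamma_Vp$. Since $p'\Gamma_Vp>0$, the Jacobian of $\Psi$ is nonsingular. Thus $\Psi$ is a diffeomorphism onto an open set, and $\partial_i\Psi^{-1}=v_V\circ\Psi^{-1}$.

Take $p=p_m$. For $\varphi\in C_c^\infty(\mathcal O)$, let

$$
h_\varphi(w,i)=\partial_i(\varphi\circ\Psi^{-1})(w,i)\big/g_m(i),
$$

extended by zero. Let $G_m$ be the distribution of income. For every admissible $V$,

$$
\int h_\varphi(w,i)\,dG_m(i)=0\ \text{ for all }w,\qquad \mathbb E_m\,h_\varphi(\Psi(X))=\int\sigma_m\,v_V'\nabla\varphi=-\int\varphi\,\sigma_mR_m(V), \tag{A.1}
$$

where $h_\varphi(\Psi(X))$ is read as zero if $X\notin\mathcal O$.

If $V$ rationalizes the data with tastes $\tilde W$, then $h_\varphi(\Psi(X))=h_\varphi(\tilde W,I)$. This has mean zero by independence and the first identity in (A.1). Since $\varphi$ is arbitrary, $R_m(V)=0$. ∎

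### A.2 Proof of Theorem 3.1

We first show that the continuity equations determine the third derivatives from the second.

**Lemma A.1.** *Let Assumption 2 hold, and suppose that no nonzero polynomial of degree at most three vanishes at all the $q_m$. There are smooth maps $\mathcal F(x,H)$ and $\mathcal L(H)$, defined for $x\in\mathcal O$ and negative definite $H$, such that every admissible $V$ satisfies*

$$
\nabla^3V=\mathcal F(x,\nabla^2V)+\mathcal L(\nabla^2V)\,R(V)\qquad\text{on }\mathcal O, \tag{A.2}
$$

*where $R=(R_1,\dots,R_M)'$ and $\mathcal L(H)$ is a linear map. Consequently, if $R(V)=R(U)=0$ and $\nabla^2V=c\nabla^2U$ at one point of $\mathcal O$, then (3.3) holds.*

*Proof.* Put $T=\nabla^3V$, $u=\Gamma_Vp$ and $\tau(u)=\sum_{j,k,l}(\Gamma_V)_{jk}T_{jkl}u_l$. Since $\partial_j\Gamma_V=\Gamma_V(\partial_j\nabla^2V)\Gamma_V$,

$$
s_V^2\operatorname{div}v_V=s_V\,\tau(u)-T[u,u,u]. \tag{A.3}
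$$

For a fixed Hessian, the right side is linear in $T$ and is a cubic form in $p$. Suppose that it vanishes at every $p_m$. It then vanishes identically. In coordinates in which $\Gamma_V$ is the identity, this reads $T[u,u,u]=|u|^2\tau(u)$. Taking the Laplacian in $u$ gives $6\tau=(2d+4)\tau$. Since $d\geq2$, we get $\tau=0$ and then $T=0$.

Hence the linear map from $T$ to $(\operatorname{div}v_V(\cdot,p_m))_m$ is injective. Its least squares left inverse $\mathcal L(H)$ is smooth in $H=\nabla^2V$. Applying it to $\operatorname{div}v_V=R_m(V)-v_V'\nabla\log\sigma_m$ gives (A.2).

For the last claim, note that $c>0$ and $R(cU)=R(U)=0$. Along any smooth path in $\mathcal O$ starting at the given point, $\nabla^2V$ and $c\nabla^2U$ solve the same ordinary differential equation with the same initial value. They therefore agree on the connected set $\mathcal O$, so $V-cU$ is affine there. ∎

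In what follows, a *form* is a homogeneous polynomial in $p\in\mathbb R^d$ whose coefficients are smooth functions of $x$. Divisibility is meant in $\mathbb R[p]$ at a fixed $x$. A positive definite quadratic in $d\geq2$ variables has no real linear factor, so $s(x,\cdot)$ is prime. By Assumption 3, a form of degree at most $(K+2)(K+11)/2$ that vanishes at every $p_m$ is zero.

We identify vector fields with first-order differential operators in $x$. Let

$$
\mathcal D_V=(\Gamma_Vp)'\nabla_x,\qquad a_V=\operatorname{div}(\Gamma_Vp),\qquad \rho_m=\log\big(\sigma_m/s(\cdot,p_m)\big).
$$

At $p=p_m$, definition (3.1) becomes

$$
s_VR_m(V)=\mathcal D_V\rho_m+a_V-\mathcal D_V\log(s_V/s). \tag{A.4}
$$

Lemma 3.1 applied to $U$ gives $\mathcal D\rho_m+a=0$ at $p=p_m$.

The next lemma is the core of the proof. It uses the classical observation that a derivation raises the order of a pole, which also underlies Liouville's theorem on integration in finite terms (Rosenlicht, 1972).

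**Lemma A.2.** *Let Assumptions 1–4 hold. Let $Y\not\equiv0$ be a vector field on $\Omega$ whose components are linear forms. Let $\phi=\beta/(s^jt)$, where $\beta$ is a form of degree five, and either $j=1$ and $t$ is a positive definite quadratic form, or $j=2$ and $t=1$. Suppose that, at every $x\in\Omega$, $s$ divides neither $\beta$ nor $t$. Then the equations*

$$
Y\rho_m+\phi=0\quad\text{on }\Omega\text{ at }p=p_m,\qquad m=1,\dots,M,
$$

*cannot all hold.*

*Proof.* Suppose that they do. For $p\neq0$, define the operators

$$
L=\mathcal D+a,\qquad L_0=Y+\phi,\qquad L_{k+1}=LL_k-L_kL.
$$

At $p=p_m$, both $L$ and $L_0$ annihilate $e^{\rho_m}$. Hence so does every $L_k$.

*Step 1: the poles grow.* We have $L_k=Y_k+\phi_k$, where $Y_0=Y$, $\phi_0=\phi$, and

$$
Y_{k+1}=[\mathcal D,Y_k],\qquad \phi_{k+1}=\mathcal D\phi_k-Y_ka.
$$

By induction, the components of $Y_k$ are forms of degree $k+1$. Also, $\phi_k$ is homogeneous of degree $k+1$ in $p$ and equals $\beta_k/(s^{j+k}t^{1+k})$, where $\beta_0=\beta$ and

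$$
\beta_{k+1}=st\,\mathcal D\beta_k-(j+k)\,t\beta_k\,\mathcal Ds-(1+k)\,s\beta_k\,\mathcal Dt-s^{j+k+1}t^{k+2}\,Y_ka.
$$

Thus $\beta_{k+1}\equiv-(j+k)\,t\beta_k\,\mathcal Ds$ modulo $s$. Regularity with $N=\Gamma(x)$ shows that $s$ does not divide $\mathcal Ds$. Since $s$ is prime,

$$
s\nmid\beta_k\qquad\text{for every }k\geq0\text{ and every }x\in\Omega. \tag{A.5}
$$

*Step 2: a relation valid at all prices.* Let $r$ be the largest integer such that $Y_0,\dots,Y_{r-1}$ are linearly independent at some $(x^*,p^*)\in\Omega\times\mathbb R^d$. Then $1\leq r\leq d$. Choose $r$ rows of the matrix $[Y_0,\dots,Y_r]$ in which the first $r$ columns are independent at $(x^*,p^*)$. Let $c_k$ be $(-1)^k$ times the minor formed from these rows by deleting the column $Y_k$. Then $c_r(x^*,p^*)\neq0$, and $c_k$ is a form of degree $(r+1)(r+2)/2-(k+1)$.

Up to sign, each component of $\sum_{k\leq r}c_kY_k$ is either a determinant with a repeated row or a minor of order $r+1$. It therefore vanishes identically. So the operator $\sum_{k\le r}c_kL_k$ is multiplication by $\sum_{k\le r}c_k\phi_k$. At $p=p_m$ it annihilates the positive function $e^{\rho_m}$, so this multiplier is zero on $\Omega$ at every $p_m$.

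Now $s^{j+r}t^{1+r}\sum_{k\le r}c_k\phi_k$ is a form of degree at most

$$
\frac{(r+1)(r+2)}2+4(r+1)=\frac{(r+1)(r+10)}2\leq\frac{(K+2)(K+11)}2.
$$

By Assumption 3 it is zero. Hence $\sum_{k\leq r}c_kL_k=0$ on $\Omega$ for all $p\neq0$.

*Step 3: the poles are bounded.* On the open set $\{c_r\neq0\}$, Step 2 expresses $L_r$ as a combination of $L_0,\dots,L_{r-1}$ with smooth coefficients. For any smooth $f$ we have $[L,fL_k]=(\mathcal Df)L_k+fL_{k+1}$. By induction, every $L_l$ with $l\geq r$ is such a combination.

Comparing the vector field parts and using Cramer's rule, the coefficients equal $e_{lk}/c_r$ for some forms $e_{lk}$. The denominator is the same for every $l$. Comparing the terms of order zero then gives

$$
c_r\beta_l=\sum_{k<r}e_{lk}\,(st)^{l-k}\beta_k.
$$

At $x=x^*$ this holds for all $p$ near $p^*$, so it is an identity of polynomials. The right side is divisible by $s^{l-r+1}$. By (A.5), the nonzero polynomial $c_r(x^*,\cdot)$ is divisible by $s^{l-r+1}$ for every $l\geq r$. This is impossible. ∎

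*Proof of Theorem 3.1.* By Lemma A.1, it suffices to find a point of $\Omega$ at which $\Gamma_V$ is proportional to $\Gamma$. Suppose that there is none. Then $s\nmid s_V$ throughout $\Omega$. By (A.4), at each $p_m$,

$$
\mathcal D_V\rho_m+\frac{\beta}{s\,s_V}=0,\qquad\beta:=s\,s_V\,a_V-s\,\mathcal D_Vs_V+s_V\,\mathcal D_Vs.
$$

Regularity with $N=\Gamma_V(x)$ gives $s\nmid\mathcal D_Vs$, and so $s\nmid\beta$. This contradicts Lemma A.2 with $Y=\mathcal D_V$, $j=1$ and $t=s_V$. ∎

### A.3 Proofs of Propositions 3.1 and 3.2

We use standard facts about the dimension of semialgebraic sets (Bochnak, Coste and Roy, 1998). Taking closures preserves dimension, and semialgebraic maps do not increase it. The dimension of a set is at most that of its image plus the largest dimension of a fiber.

*Proof of Proposition 3.1.* Write $T=\nabla^3U(x)$. We first show that (3.2) with $\ell=0$ forces $T=0$. In that case $T[u,u,Au]=0$ for all $u$, where $A=N\Gamma^{-1}$ has positive eigenvalues. So the cubic $T[u,u,u]$ is constant along the path $t\mapsto e^{-tA}u$. This path tends to zero, so $T=0$.

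(i) Suppose that (3.2) holds. Split $p=(p_{(1)},p_{(2)})$ by group. Then $s=s_1(p_{(1)})+s_2(p_{(2)})$, and $\Gamma$ and $T$ split into blocks $\Gamma_g$ and $T_g$. Every cubic monomial has degree at least two in exactly one group. Collecting monomials accordingly gives

$$
T_g\big[\Gamma_gp_{(g)},\Gamma_gp_{(g)},(Np)_{(g)}\big]=\ell(p)\,s_g(p_{(g)}),\qquad g=1,2.
$$

If $N$ is block diagonal, this shows that $\ell$ depends only on $p_{(1)}$ and also only on $p_{(2)}$, so $\ell=0$.

Otherwise, let $E_g=\{p:(Np)_{(g)}=0\}$. On $E_g$ we have $\ell s_g=0$. Since the off-diagonal block of $N$ is nonzero, $p_{(g)}$ is not identically zero on $E_g$. Hence $\ell=0$ on both $E_1$ and $E_2$, which together span $\mathbb R^d$.

In either case $\ell=0$, and so $T=0$.

(ii) Normalize $\operatorname{tr}N=1$. By the first paragraph, each $(\Gamma,N,\ell)$ admits at most one $T$ satisfying (3.2). So the irregular pairs form a semialgebraic set of codimension at least

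$$
\binom{d+2}{3}-\Big\{\binom{d+1}2-1+d\Big\},
$$

which is positive for $d\geq3$. Its closure is null. If the derivatives of $U$ lie outside the closure at one point, they do so on a ball around it. ∎

*Proof of Proposition 3.2.* By a change of variables, $\sigma_m=f_m(z(\cdot,q_m))\,|\det\nabla\Psi|$. Thus $\gamma_m:=\nabla\log\sigma_m(x^*)$ is an injective affine function of $\nabla\log f_m(z(x^*,q_m))$. The range of this function is the hyperplane $\mathcal H_m=\{\gamma:v'\gamma=-\operatorname{div}v\}$, where both sides are evaluated at $(x^*,p_m)$.

Suppose that $R(V)=0$ and (3.3) fails. By Lemma A.1, $\tilde\Gamma=\Gamma_V(x^*)$ is not proportional to $\Gamma=\Gamma(x^*)$. Rescale $V$ so that $\operatorname{tr}\tilde\Gamma=1$, and let $\tilde T=\nabla^3V(x^*)$. Given $(\tilde\Gamma,\tilde T)$, the condition $R_m(V)(x^*)=0$ is an affine equation in $\gamma_m$. It lowers the dimension of $\mathcal H_m$ by one unless $p_m$ is an eigenvector of $\Gamma^{-1}\tilde\Gamma$. An eigenspace of dimension $k<d$ contains at most $k$ of the $p_m$, so there are at most $d$ such markets.

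By (A.3), the set of compatible $(\tilde\Gamma,\tilde T,\gamma_1,\dots,\gamma_M)$ is semialgebraic. Its dimension is at most

$$
\binom{d+1}2-1+\binom{d+2}3+KM-(M-d)=KM-M+\binom{K+4}3-2<KM.
$$

Its projection on $\prod_m\mathcal H_m$ is therefore null. Let $\mathcal N$ be the corresponding set of taste scores. ∎

### A.4 Proof of Theorem 3.2

**Lemma A.3.** *Let $V\in\mathcal U$, $w_V=z_V(x^0,q^0)$ and $u(x)=V(x)+w_V'y$. The map*

$$
\mathcal G_V(x)=\big(z_V(x,q^1)-w_V,\ u(x)-u(x^0)\big)
$$

*has a zero. Every zero $x^1$ attains the infimum in (2.3), differs from $x^0$, and has $\nabla\mathcal G_V(x^1)$ nonsingular.*

*Proof.* The consumer's indirect utility at prices $p^1$ is continuous in income. At income $p^{0\prime}x^0$ it is at most $u(x^0)$, because prices have risen and $V_0>0$. At income $p^{1\prime}x^0$ it is at least $u(x^0)$. Her demand at some intermediate income is therefore a zero of $\mathcal G_V$.

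At any zero, $\nabla u(x^1)=V_0(x^1)p^1$. For $x$ feasible in (2.3), concavity gives

$$
0\leq u(x)-u(x^1)\leq V_0(x^1)\,p^{1\prime}(x-x^1),
$$

so $x^1$ attains the infimum. Since $z_V(x^0,q^1)\neq w_V$, we have $x^1\neq x^0$. Finally, $\nabla\mathcal G_V(x^1)$ is the Jacobian of the map $\Psi$ of Section A.1 at prices $p^1$, with its last row multiplied by $V_0(x^1)$. ∎

**Lemma A.4.** *Under Assumption 6, for each $\bar e>0$ there is $\psi\in C_c^\infty(\mathbb R^K)$ such that $J(e):=\sum_m\omega_m\mathbb E_m\psi(W+eq_m)$ satisfies $|J(e)|\geq|e|$ whenever $|e|\leq\bar e$.*

*Proof.* Choose $\chi\in C_c^\infty(\mathbb R^K)$ with $\nabla\chi(0)'\sum_m\omega_mq_m=2$, and let $\psi(w)=A\chi(w/A)$ for a scalar $A>0$. Then $J(0)=0$ and

$$
J'(e)=\sum_m\omega_m\,q_m'\,\mathbb E_m\nabla\chi\big((W+eq_m)/A\big).
$$

By dominated convergence, $J'(e)\to2$ uniformly over $|e|\leq\bar e$ as $A\to\infty$. Take $A$ large. ∎

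*Proof of Theorem 3.2.* (i) Necessity follows from Theorem 3.1 and $V_0>0$. Conversely, let $V$ have the form (3.3) with $e\in E$, and put $\tilde W=c(W+eq_m)-b$ in market $m$. This vector is independent of income. On the budget set,

$$
V(x)+\tilde W'y=c\{U(x)+W'y\}+ceI+b_0.
$$

So $V$ rationalizes the data, and the same identity at arbitrary prices shows that $V\in\mathcal U$.

Passing from $U$ to $V$ replaces $\mathcal B$ by $c\mathcal B$ and $U_0(x^0)$ by $c(U_0(x^0)+e)$. Hence $\mathrm{WL}(V)=\mathcal C(U_0(x^0)+e)$.

By Lemma A.3, at $\lambda=U_0(x^0)+e$ the infimum in (2.4) is attained at some $x^1\neq x^0$. Then $\mathcal B(x^1)>0$, so $p^{0\prime}(x^1-x^0)>0$. For any larger $\lambda$ the constraint is slack at $x^1$. Since $\mathcal X$ is open, expenditure can then be strictly reduced.

(ii) A candidate of the form (3.3) implies the tastes $z_V(X,q_m)=c(W+eq_m)-b$. If their distributions satisfy Assumption 6, then $J(e)=0$ for every $\psi$. Lemma A.4 gives $e=0$. ∎

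### A.5 Proof of Theorem 4.1

Replacing each $V$ by $c_VV$ preserves compactness and does not change $R(V)$, so assume $c_V=1$. Take $\Omega\subset\mathcal A$. If the claim fails, there are $V_n\in\Theta$ with

$$
\delta_n:=\|\nabla^2V_n-\nabla^2U\|_{\mathcal A}>0,\qquad\|R(V_n)\|_{\mathcal A}=o(\delta_n).
$$

The $\delta_n$ are bounded, so every limit point $V$ of $(V_n)$ has $R(V)=0$ on $\mathcal A$. Theorem 3.1, applied on the interior of $\mathcal A$, gives $\nabla^2V=\nabla^2U$ on $\mathcal A$. Hence $\delta_n\to0$.

Let $H_n=(\nabla^2V_n-\nabla^2U)/\delta_n$. By (A.2), uniformly on $\mathcal A$,

$$
\nabla H_n=\partial_H\mathcal F(x,\nabla^2U)[H_n]+o(1).
$$

By the Arzelà–Ascoli theorem a subsequence converges uniformly, and by this equation it converges in $C^1$. The limit $H$ satisfies $\|H\|_{\mathcal A}=1$, $\operatorname{tr}H(x^0)=0$ and

$$
\nabla H=\partial_H\mathcal F(x,\nabla^2U)[H]. \tag{A.6}
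$$

In particular, $H$ is smooth on the interior of $\mathcal A$.

Along the subsequence, $\Gamma_{V_n}=\Gamma+\delta_n\dot\Gamma+o(\delta_n)$ in $C^1$, where $\dot\Gamma=\Gamma H\Gamma$. Put $Y=\dot\Gamma p$ and $\dot s=p'\dot\Gamma p$. Divide (A.4) by $\delta_n$, use $\mathcal D\rho_m+a=0$, and let $n\to\infty$. This gives $Y\rho_m+\operatorname{div}Y-\mathcal D(\dot s/s)=0$ at each $p_m$, that is,

$$
Y\rho_m+\frac{\beta}{s^2}=0,\qquad\beta:=s^2\operatorname{div}Y-s\,\mathcal D\dot s+\dot s\,\mathcal Ds.
$$

Suppose that $\dot\Gamma$ is a scalar multiple of $\Gamma$ at no point of $\Omega$. Then $Y\not\equiv0$ and $s\nmid\dot s$, so $s\nmid\beta$ throughout $\Omega$. This contradicts Lemma A.2 with $j=2$.

Hence $H=\kappa\nabla^2U$ at some point, for some $\kappa\in\mathbb R$. The function $\nabla^2U$ also solves (A.6), as one sees by differentiating $c\nabla^3U=\mathcal F(x,c\nabla^2U)$ at $c=1$. By uniqueness along line segments, $H=\kappa\nabla^2U$ on $\mathcal A$. The trace condition forces $\kappa=0$, which contradicts $\|H\|_{\mathcal A}=1$. ∎

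### A.6 Proof of Theorem 4.2

For $n$ i.i.d. vectors of dimension at most $d$, with distribution function $F$ and empirical distribution function $\hat F$, the Vapnik–Chervonenkis inequality gives

$$
\Pr\big(\sup|\hat F-F|>t\big)\leq8(n+1)^de^{-nt^2/32}. \tag{A.7}
$$

See Devroye, Györfi and Lugosi (1996, Theorem 12.5). Lower orthants pick out at most $(n+1)^d$ subsets of $n$ points.

*Part (i).* By (A.7), with probability at least $1-\alpha$, all $M$ empirical distribution functions of $(W,I)$ are within $t_n$ of their population counterparts. So are their marginals. Assumption 1 then gives $S_m(U)\leq3t_n$ for $m\geq1$, and Assumption 6 gives $S_0(U)\leq2t_n$. Thus $U\in CS(1-\alpha)$.

*Part (ii).* Let $\epsilon_n=n^{-1/2}\log n$, so that $3t_n\leq\epsilon_n$ for large $n$. By (A.7), with probability tending to one, the empirical distribution functions of $X$ and of $I$ are within $\epsilon_n$ of the truth in every market. We work on this event and take any $V\in CS(1-\alpha)$. Constants do not depend on $V$ or $n$.

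We repeatedly use integration by parts in the following form. For a finite signed measure $\mu$ on $\mathbb R^k$ with distribution function $F_\mu$, and $h\in C_c^\infty(\mathbb R^k)$,

$$
\Big|\int h\,d\mu\Big|\leq\sup|F_\mu|\cdot\|\partial_1\cdots\partial_kh\|_{L^1}. \tag{A.8}
$$

*Step 1: normalization.* The statistics $S_m$ and the loss $\mathrm{WL}$ are unchanged when $V$ is replaced by $cV+b'y+b_0$ with $c>0$. We may therefore assume that every $V\in\Theta$ has $c_V=1$, $V(x^0)=U(x^0)$ and $\nabla_yV(x^0)=\nabla_yU(x^0)$. The normalized class is still compact. So $e_V:=V_0(x^0)-U_0(x^0)$ satisfies $|e_V|\leq\bar e$ for some $\bar e$.

Take $\psi$ from Lemma A.4, and $\kappa_m\in C_c^\infty(0,\infty)$ with $\mathbb E_m\kappa_m(I)=1$. By the inverse function theorem and Assumption 5, demand is a continuous function of $(V,w,i)\in\Theta\times\mathbb R^K\times(0,\infty)$. Hence one compact convex set $\mathcal A\subset\mathcal O$ contains the supports of all the functions

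$$
x\mapsto\psi(z_V(x,q_m))\,\kappa_m(p_m'x),\qquad x\mapsto\psi(z(x,q_m)+eq_m)\,\kappa_m(p_m'x),
$$

for $V\in\Theta$, $|e|\leq\bar e$ and $m\leq M$. Enlarge $\mathcal A$ to contain $x^0$, a ball on which $U$ is regular, and a neighborhood of a zero $x^1$ of $\mathcal G_U$.

*Step 2: the continuity equations nearly hold.* Let $\varphi$ be smooth and supported in a fixed compact neighborhood of $\mathcal A$ in $\mathcal O$. In $\mathbb E_mh_\varphi(\Psi(X))$, make three replacements in turn:

1. Replace the distribution of $X$ by its empirical distribution.
2. Replace the joint empirical distribution of $(z_V(X,q_m),I)$ by the product of its marginals.
3. Replace $\hat G_m$ by $G_m$.

By (A.8) and the compactness of $\Theta$, each replacement costs at most $C\epsilon_n\|\varphi\|_{C^{d+1}}$. The final integral is zero by (A.1). Therefore

$$
\Big|\int\varphi\,\sigma_mR_m(V)\Big|\leq C\epsilon_n\|\varphi\|_{C^{d+1}}.
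$$

For $x\in\mathcal A$, take $\varphi=\eta^{-d}k((\cdot-x)/\eta)$, where $k$ is a smooth compactly supported kernel of order $l$ and $\eta$ is small. The derivatives of $\sigma_mR_m(V)$ of order $l$ are locally bounded uniformly over $\Theta$, so

$$
\|R_m(V)\|_{\mathcal A}\leq C_l\big(\eta^l+\epsilon_n\eta^{-2d-1}\big).
$$

Choosing $\eta=\epsilon_n^{1/(l+2d+1)}$ gives $\|R_m(V)\|_{\mathcal A}\leq C\zeta_n$, where $\zeta_n=\epsilon_n^{l/(l+2d+1)}$. By Theorem 4.1 and the normalization,

$$
\|V-U-e_V(x_0-x_0^0)\|_{C^2(\mathcal A)}\leq C\zeta_n. \tag{A.9}
$$

*Step 3: the remaining scalar.* Consider

$$
\Xi=\sum_m\omega_m\,\mathbb E_m\big[\psi(z_V(X,q_m))\,\kappa_m(I)\big].
$$

The same three replacements turn $\Xi$ into $\sum_m\omega_m\int\psi\,d\hat F^V_m$, at a cost of at most $C\epsilon_n$. This sum is itself bounded by $C\epsilon_n$, by (A.8) and $S_0(V)\leq\epsilon_n$. So $|\Xi|\leq C\epsilon_n$.

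By (A.9), $z_V(\cdot,q_m)=z(\cdot,q_m)+e_Vq_m+O(\zeta_n)$ on $\mathcal A$. The choice of $\mathcal A$ and Assumption 1 then give $|\Xi-J(e_V)|\leq C\zeta_n$. Lemma A.4 yields $|e_V|\leq C\zeta_n$, and so $\|V-U\|_{C^2(\mathcal A)}\leq C\zeta_n$.

*Step 4: the welfare loss.* It follows that $\|\mathcal G_V-\mathcal G_U\|_{C^1(\mathcal A)}\leq C\zeta_n$. For large $n$, the map $x\mapsto x-\nabla\mathcal G_U(x^1)^{-1}\mathcal G_V(x)$ is thus a contraction of a small fixed ball around $x^1$. Its fixed point is a zero of $\mathcal G_V$ within $C\zeta_n$ of $x^1$. By Lemma A.3,

$$
|\mathrm{WL}(V)-\mathrm{WL}(U)|\leq C\zeta_n.
$$

Taking $l$ large makes the right side $o(n^{-1/2+\varepsilon})$. ∎
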